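\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Timely Information Updating When Either the Channel or the Aging Is Stationary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile device keeps an access point informed about $N$ sources. In each slot it observes how much each source has aged and the current price of transmitting. It may refresh a set $S$ of sources for that price times $f(S)$, where $f$ is monotone and subadditive. If an adversary chooses both the aging and the prices, the optimal competitive ratio grows linearly with the price range $R$, already for one source. We show that the dependence on $R$ disappears when \emph{either} sequence is stationary and independent of the remaining input, which may still be adversarial. A black-box reduction takes any algorithm that is $\gamma$-competitive at a constant price, for an unknown duration, and produces one whose expected cost is at most $54\gamma+56$ times the expected offline optimum in every such environment. It needs no statistics and no bounds on prices, outages, or aging. Hence, for every $f$, the optimal ratio equals the constant-price ratio up to a universal factor. It is $\mathcal{O}(1)$ for header-plus-payload costs and $\mathcal{O}(\log N)$ for every $f$. The same algorithm is $\mathcal{O}(\gamma R)$-competitive without stationarity. The common price is essential: with two radios, the ratio can be $\Omega(\sqrt N)$. For arbitrary time-varying monotone subadditive costs, under the same stationarity and independence assumption and with $N$ unrestricted, the optimal ratio over $T$ slots is $\Theta(\log T)$.
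\end{abstract}

\section{Introduction}

A phone, a vehicle, or a drone typically carries several sensors and reports them over one radio. The receiver's view of each sensor grows stale between reports, and the \emph{age of information}~\cite{kaul} measures this staleness. Reporting several sensors together saves energy, because they share a header or compress jointly. The energy per bit changes as the device moves, and at times no transmission is possible. The device must decide when to report and what to include.

Hsu and Tseng~\cite{hsu} studied this problem for one source when an adversary controls the duration, the aging, the update cost, and the update opportunities. Let $R$ be the ratio of the largest update cost to the smallest. For large update costs, they obtained the optimal competitive ratio $e^{1/R}/(e^{1/R}-1)=\Theta(R)$, and they showed that no bounded ratio survives unbounded outages. They also found that machine learning (ML) advice cannot bring the consistency below $R$ while the robustness stays finite. They identified cost variation as the dominant uncertainty. Among their open directions are an algorithm that is optimal in both adversarial and stochastic environments, and a treatment of networked systems.

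The known hard instances require more than a varying cost. The channel must turn bad at just the moment when the aging stops. We ask whether the loss comes from the \emph{variation} of the cost or from its \emph{alignment} with the aging. To separate the two, we assume that one of the sequences is stationary and independent of the rest of the input. Its law is unknown and may have arbitrary memory and heavy tails. The rest of the input is arbitrary. We call such an environment \emph{one-sided stationary}. For example, an adversary may choose any aging sequence and any periodic channel, provided that the phase of the channel is then drawn uniformly at random.

Our first contribution shows that, up to a constant factor, the loss is entirely due to alignment. Suppose that refreshing a set $S$ in slot $t$ costs $p(t)f(S)$, where the price $p(t)\in(0,\infty]$ is observed before the decision and $f$ is monotone and subadditive. From any algorithm that is $\gamma$-competitive at a constant price and for an unknown duration, we construct one algorithm with two guarantees (Theorem~\ref{thm:main}): 1) in every one-sided stationary environment, its expected cost is at most $54\gamma+56$ times that of an offline optimum that knows the whole realization; 2) on every instance with price range $R$, it is $86\gamma R$-competitive. A constant price is stationary, so the first guarantee determines the optimal ratio within a universal factor \emph{for each $f$ separately}. For one source, both guarantees have optimal order. This answers the adversarial-versus-stochastic question of~\cite{hsu} up to constant factors, for devices that observe the current price. Without that observation, or without independence, the ratio is again $\Omega(R)$ (Lemma~\ref{lem:necessary}).

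Our second contribution determines what remains when there is no common price. With one fixed-price radio and one fluctuating radio, the ratio can be $\Omega(\sqrt N)$, although each radio alone admits a constant ratio (Lemma~\ref{lem:two}). That example has an exponentially long duration. For arbitrary observed monotone subadditive costs in a one-sided stationary environment of $T$ slots, a simple greedy rule achieves the ratio $7+4\ln T$ (Theorem~\ref{thm:general}). When $N$ is unrestricted, this order is optimal even for independent and identically distributed (i.i.d.) channels (Lemma~\ref{lem:log}).

Both upper bounds compare the information that the algorithm holds for about $\lambda$ slots with the offline optimum of a different instance, in which the aging is shifted by about $\lambda$ slots. Summing over $\lambda$ loses a logarithm in general. With a common price, we need this comparison only at time scales where the recent minimum price halves, and the sum becomes geometric.

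\section{Related work}

Most analyses of the age of information specify a stochastic model for the whole system; see the survey~\cite{yates}. Adversarial ON/OFF channels were considered for one source in~\cite{tseng,liu}. In particular, Liu et al.~\cite{liu} gave a $3$-competitive algorithm for unit aging, a fixed price, and arbitrary outages. This is a special one-sided stationary environment, and their constant is much smaller than ours. Multi-user adversarial channels were studied in~\cite{sinha,mandal} under a per-slot capacity constraint, which lies outside our model. The closest work is~\cite{hsu}, from which we take the aging model and the virtual queue.

At a constant price, our problem belongs to the family of online problems with delay. One source gives Transmission Control Protocol (TCP) acknowledgment~\cite{dooly,karlin}. Header-plus-payload costs give joint replenishment~\cite{buchbinder}. Logarithmic ratios are known for general covering costs~\cite{carrasco,azartouitou}. Our greedy rule uses the accumulated-delay threshold of~\cite{dooly,ackt}. Our two-radio example adapts the square-root lower bound for joint replenishment with hidden deadlines; see~\cite{le}.

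Naor and Tsachor~\cite{naor} recently considered joint replenishment with deadlines and varying opening costs. They showed that no bounded ratio is possible without information about future costs, and they obtained a constant ratio from predictions. Lu, Ren, and Liu~\cite{lu} obtained a constant long-run ratio for aggregation with fixed costs and known arrival rates. Harada, Kawase, and Sumita~\cite{harada} combined competitive and regret guarantees for TCP acknowledgment at a fixed cost. Our benchmark is that of a prophet inequality, but the stationary prophet problem of~\cite{kessel} concerns rewards and Poisson arrivals. The reduction below uses no predictions, no knowledge of the law, and no independence across slots.

\section{System overview}

A scheduler serves the sources $[N]=\{1,\dots,N\}$ in slots $t=1,\dots,T$. In slot $t$ it selects a possibly empty set $S(t)\subseteq[N]$ to refresh at the access point. Intervals such as $[s,u]$ consist of integers.

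\subsection{Age of information}

Source $i$ receives a real age increment $\Delta A_i(t)\ge0$ in slot $t$. As in~\cite{hsu}, the increments do not depend on the schedule. Starting from $A_i(0)=0$, the age at the end of slot $t$ is
\[
A_i(t)=\begin{cases}
0,& i\in S(t),\\
A_i(t-1)+\Delta A_i(t),& i\notin S(t).
\end{cases}
\]
Constant increments give the usual weighted age. Increments that count new versions give the version age.

\subsection{Problem formulation}

Refreshing $S$ in slot $t$ costs $C_t(S)\in[0,\infty]$, with $C_t(\emptyset)=0$. Throughout, $C_t$ is monotone and subadditive:
\[
C_t(S)\le C_t(S\cup S')\le C_t(S)+C_t(S').
\]
An instance is $\I=(T,\boldsymbol{\Delta A},\mathbf C)$. The cost of an algorithm $\pi$ is
\[
J(\I,\pi)=\sum_{t=1}^T\Big(C_t(S(t))+\sum_{i=1}^N A_i(t)\Big),
\]
and $\OPT(\I)$ is the minimum over all schedules. It is finite, because idling is allowed.

The system has a \emph{common price} if $C_t(S)=p(t)f(S)$ for nonempty $S$. Here $p(t)\in(0,\infty]$, and an infinite price is an outage. The function $f$ is known, monotone, and subadditive, with $f(\emptyset)=0$ and $0<f(S)<\infty$ otherwise. A \emph{header-plus-payload} cost has the form $f(S)=c_0+\sum_{i\in S}c_i$ for nonempty $S$, with nonnegative coefficients. The cost model of~\cite{hsu} is the case $N=1$.

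\subsection{Scheduling algorithm classification}

An \emph{online} algorithm chooses $S(t)$ from the increments and costs of slots $1,\dots,t$. It does not know $T$. It may use random bits that are independent of the instance. Unlike the cost-agnostic algorithms of~\cite{hsu}, it sees the current cost.

\begin{define}\label{def:constant}
An online algorithm $\pi$ is \textbf{$\gamma$-competitive at constant price} for $f$ if $\E[J(\I,\pi)]\le\gamma\,\OPT(\I)$ for every duration and every increment sequence, when $p\equiv1$. Let $\gamma_{\rm c}(f)\ge1$ be the infimum of the achievable values of $\gamma$.
\end{define}

For the analysis, we index $\boldsymbol{\Delta A}$ and $\mathbf C$ by all integers. Entries outside $[1,T]$ are never observed and incur no cost. A sequence is \emph{stationary} if shifting its index does not change its law.

\begin{define}\label{def:stationary}
A random instance is a \textbf{one-sided stationary environment} if at least one of the following holds:
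\begin{itemize}
\item[(C)] $\mathbf C$ is stationary and independent of $(T,\boldsymbol{\Delta A})$;
\item[(A)] $\boldsymbol{\Delta A}$ is stationary and independent of $(T,\mathbf C)$.
\end{itemize}
An algorithm has \textbf{ratio $\beta$} in an environment if $\E[J(\I,\pi)]\le\beta\,\E[\OPT(\I)]$. Let $\gamma_{\rm s}(f)$ be the infimum of the ratios that one online algorithm can achieve in all one-sided stationary environments with costs $p(t)f(S)$.
\end{define}

Case (C) includes any stationary hidden Markov channel with aging chosen by an oblivious adversary. Case (A) includes linear aging and stationary bursty version arrivals, with prices and outages chosen by an oblivious adversary.

\section{Virtual packets and time shifts}

\subsection{Virtual queueing system}

Following~\cite{hsu}, we represent age by queued packets. Each positive increment $\Delta A_i(s)$ with $s\in[1,T]$ is a \emph{packet} $r$ with source $i$, arrival slot $s_r=s$, and weight $w_r=\Delta A_i(s)$. It is delivered in the first slot $t\ge s_r$ with $i\in S(t)$. Its \emph{delay} is $d_r=t-s_r$, where $t=T+1$ if there is no such slot. The total age cost is then $D=\sum_r w_rd_r$. We write $w(Q)$ for the total weight of a set $Q$ of packets.

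For each instance, fix the lexicographically first optimal schedule $S^*(t)$. Denote its delays by $d_r^*$, its age cost by $D^*$, and its update cost by $U^*$. Thus $\OPT=U^*+D^*$.

\subsection{The guard rule}

After the arrivals of slot $t$, let
\[
H_t(S)=\sum_{r\text{ queued at a source in }S}w_r\max\{t-s_r,1\}.
\]
The \emph{guard set} is any
\begin{equation}\label{eq:guard}
G(t)\in\arg\max_{S\subseteq[N]}\big\{H_t(S)-C_t(S)\big\}.
\end{equation}

\begin{lemma}\label{lem:guard}
Suppose that $S(t)\supseteq G(t)$ in every slot.
\begin{enumerate}
\item Let $Q$ be a set of packets that are still queued at the end of slot $u$ and whose sources lie in $S$. If $\max\{u-s_r,1\}\ge\lambda$ for all $r\in Q$, then $\lambda w(Q)\le C_u(S)$.
\item $\sum_t C_t(G(t))\le\OPT+D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The empty set is a candidate in Eq.~\eqref{eq:guard}, so guard sets have finite cost. Let $S'\subseteq S$ be the set of sources of $Q$. It is disjoint from $G=G(u)$. Comparing $G$ with $G\cup S'$ gives
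\[
\lambda w(Q)\le H_u(S')\le C_u(G\cup S')-C_u(G)\le C_u(S).
\]
For the second claim, comparing $G(t)$ with $G(t)\cap S^*(t)$ gives
\[
C_t(G(t))\le C_t(S^*(t))+H_t(G(t)\setminus S^*(t)).
\]
A packet in the last term is delivered in slot $t$. It therefore appears only once over all slots, contributing $w_r\max\{d_r,1\}$. If $d_r=0$, it arrived in slot $t$ at a source outside $S^*(t)$, so $d^*_r\ge1$. Summing over $t$ yields at most $U^*+D+D^*$.
\end{proof}

\subsection{Shifted instances}\label{sec:shift}

For an integer $h\ge0$, let $\I^h$ be the instance with the same costs as $\I$ and with the increment sequence postponed by $h$ slots. It operates on $[1+h,T+h]$ in case (C), and on $[1,T]$ in case (A). If both cases hold, choose either. We use two facts.

First, once its slots are renumbered from $1$, the instance $\I^h$ has the same law as $\I$. In case (C) it is $(T,\boldsymbol{\Delta A},\mathbf C(\cdot+h))$, and in case (A) it is $(T,\boldsymbol{\Delta A}(\cdot-h),\mathbf C)$.

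Second, let $\lambda\ge1$ be an integer and let $r$ be a packet of $\I$ with $s_r+h+\lambda-1\le T$. Then $r$ has a \emph{twin} in $\I^h$, with the same source and weight, that arrives in slot $s_r+h$. The interval
\begin{equation}\label{eq:window}
[\,s_r+h,\ s_r+h+\lambda-1\,]
\end{equation}
lies within the operating slots of $\I^h$. So the optimal schedule of $\I^h$ either delivers the twin in this interval or gives it a delay of at least $\lambda$.

\section{Online scheduling algorithm design with a common price}

Fix an algorithm $\mathcal A$ that is $\gamma$-competitive at constant price for $f$. A \emph{copy of level $x$} is a fresh simulation of $\mathcal A$ in which all weights are divided by $x$. In the original units, it is $\gamma$-competitive when transmitting $S$ costs $xf(S)$.

\subsection{Online scheduling algorithm}

Alg.~\ref{alg:main} rounds each price up to a power of two. Each packet is handled by a copy whose level is the lowest price seen since the packet arrived. When a copy decides to transmit, the actual price may exceed its level. Its decision is therefore stored as an \emph{order}, which waits for the price to return. The guard rule protects the packets while they wait. An order is also executed once its own packets have paid enough age cost to cover it.

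Copies receive packets whether or not those packets have actually been delivered. Their inputs thus depend only on the instance. We say that a copy \emph{clears} a packet when it serves that packet in its simulation.

\begin{algorithm}[t]
\caption{Online scheduling with a common price}\label{alg:main}
\tcc{In each slot $t$:}
$q(t)\leftarrow2^{\lceil\log_2p(t)\rceil}$, or $\infty$ if $p(t)=\infty$\;
\If{$q(t)<\infty$}{
Stop every copy of level greater than $q(t)$\;
Start a copy of level $q(t)$ if none is running\;
$\sigma\leftarrow$ the last slot in $[1,t-1]$ with $q(\sigma)\le q(t)$, or $0$ if there is none\;
Give the copy of level $q(t)$, as new arrivals, all packets with $\sigma<s_r\le t$\;
}
\ForEach{running copy, of level $x$}{
Simulate one slot\;
If it transmits $S\ne\emptyset$, issue the order $(x,S,Q)$, where $Q$ consists of the packets it clears that no copy has cleared before\;
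}
$S(t)\leftarrow G(t)$, computed from Eq.~\eqref{eq:guard} with $C_t=q(t)f$\;
\ForEach{unexecuted order $(x,S,Q)$}{
$Z\leftarrow$ the actual age cost paid by $Q$ before slot $t$\;
\If{$q(t)\le x$ or $q(t)f(S)\le Z$}{
Execute the order: $S(t)\leftarrow S(t)\cup S$\;
}
}
Transmit $S(t)$\;
\end{algorithm}

\subsection{Analysis of Alg.~\ref{alg:main}}

Replacing $p$ by $q$ leaves the algorithm's decisions unchanged, does not decrease its cost, and at most doubles $\OPT$. It also preserves Definition~\ref{def:stationary}. We work with the rounded instance until the last step of each part of the proof of Theorem~\ref{thm:main}.

Let $m_r(u)=\min_{t\in[s_r,u]}q(t)$. A copy \emph{holds} $r$ in slot $u$ if it has received $r$ and is still running, whether or not it has cleared $r$. We claim that
\begin{equation}\label{eq:hold}
\text{a level-$x$ copy holds $r$ in slot $u$}\iff m_r(u)=x.
\end{equation}
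Indeed, $r$ is given to a level-$x$ copy in slot $g\ge s_r$ exactly when $q(g)=x$ and $q>x$ on $[s_r,g-1]$. That copy still runs in slot $u$ exactly when $q\ge x$ on $[g,u]$. In particular, at most one copy holds a packet at a time, and the sets $Q$ of distinct orders are disjoint.

Let $v_r$ be the first slot in which a copy clears $r$, or $T+1$ if there is none. Define
\[
\delta_r=v_r-s_r,\quad \hat D=\sum_rw_r\delta_r,\quad \hat U=\sum_{\text{orders }(x,S,Q)}xf(S).
\]
The first lemma bounds these simulated costs without using stationarity.

\begin{lemma}\label{lem:virtual}
For every fixed instance, $\E[\hat U+\hat D]\le3\gamma\,\OPT$.
\end{lemma}

\begin{proof}
Call a maximal interval of $[1,T]$ on which $q\ge x$ an \emph{$x$-run}. An $x$-run has at most one level-$x$ copy. It operates from the first slot of price $x$ to the end of the run.

We construct a comparison schedule for the input of this copy. For every offline transmission $S^*(t)$ in the run, send $S^*(t)$ in slot $t$ if the copy has started. Send it also in the first slot of price $x$ at or after $t$ in the run, if there is one. If $q(t)=x$, these are a single transmission. Over all copies, the cost attributable to $S^*(t)$ is at most
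\[
\Big(q(t)+2\sum_{j\ge1}2^{-j}q(t)\Big)f(S^*(t))=3q(t)f(S^*(t)).
\]
By subadditivity, the comparison schedules have total update cost at most $3U^*$.

Suppose that the copy receives $r$ in slot $g$ and holds it in slot $u$, and that the offline schedule delivers $r$ in slot $t\le u$. Then $t$ belongs to the run. If $t\ge g$, the comparison schedule sends the source of $r$ in slot $t$. If $t<g$, then $g$ is the next slot of price $x$, and it sends the source in slot $g$. Hence it pays age cost for the pair $(r,u)$ only if the offline schedule does. By Eq.~\eqref{eq:hold}, each pair is counted for at most one copy.

Let $D_\infty$ be the sum of $w_r$ over the pairs $(r,u)$ with $u\in[s_r,T]$ and $m_r(u)=\infty$. The offline schedule pays for all these pairs, and no copy does. The comparison schedules therefore cost at most $3U^*+D^*-D_\infty$ in total. The input and duration of each copy are fixed by the instance, so Definition~\ref{def:constant} applies to it.

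Finally, for each $u\in[s_r,v_r-1]$, either $m_r(u)=\infty$ or the copy holding $r$ pays $w_r$ in slot $u$. Since $\gamma\ge1$,
\[
\E[\hat U+\hat D]\le D_\infty+\gamma(3U^*+D^*-D_\infty)\le3\gamma\,\OPT.\qedhere
\]
\end{proof}

It remains to control packets whose actual delay greatly exceeds their simulated delay. For an integer $\lambda\ge1$, define the set of \emph{stranded} packets
\[
B_\lambda=\{r:\ \delta_r\le\lambda,\ d_r\ge3\lambda\}.
\]
Let $M_\lambda(t)=\min_{u\in[t-\lambda,t]}q(u)$, and set
\begin{align*}
\phi_\lambda(t)&=\frac{M_\lambda(t)}{\lambda}\,\ind\{M_{3\lambda}(t)<M_\lambda(t)\},\\
\Psi_\lambda(\I)&=w(\{r:d_r^*\ge\lambda\})+\sum_{t:S^*(t)\ne\emptyset}\phi_\lambda(t)f(S^*(t)).
\end{align*}
We use $\phi_\lambda(t)$ only in slots where an optimal schedule transmits, so the prices involved are finite. The quantity $\Psi_\lambda$ depends only on the instance and is unchanged by renumbering the slots.

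\begin{lemma}\label{lem:stranded}
For every realization, $w(B_\lambda)\le\Psi_\lambda(\I^{2\lambda})$.
\end{lemma}

\begin{proof}
Let $r\in B_\lambda$. It is queued at the end of every slot in
\[
W_r=[\,s_r+\lambda,\ s_r+3\lambda-1\,]\subseteq[1,T].
\]
Its order was issued in slot $v_r\le s_r+\lambda$, with level $x_r=m_r(v_r)$, and is unexecuted throughout $W_r$. Consequently,
\begin{equation}\label{eq:drop}
\min_{u\in[s_r,s_r+\lambda]}q(u)\le x_r<\min_{u\in W_r}q(u).
\end{equation}

Consider the optimal schedule of $\I^{2\lambda}$. The packets of $B_\lambda$ whose twins have delay at least $\lambda$ are covered by the first term of $\Psi_\lambda(\I^{2\lambda})$. Group the others by the transmission that delivers their twins. Let $Q$ be a nonempty group, whose twins are delivered by sending $S$ in slot $t$.

By Eq.~\eqref{eq:window}, every $r\in Q$ has $t\in[s_r+2\lambda,s_r+3\lambda-1]$. Thus
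\[
[t-\lambda,t]\subseteq W_r,\qquad [s_r,s_r+\lambda]\subseteq[t-3\lambda,t].
\]
Eq.~\eqref{eq:drop} now gives $M_{3\lambda}(t)<M_\lambda(t)$.

Choose $u\in[t-\lambda,t]$ with $q(u)=M_\lambda(t)$. In the actual execution, every $r\in Q$ is queued at the end of slot $u$ and has $u-s_r\ge\lambda$. Lemma~\ref{lem:guard} gives $\lambda w(Q)\le M_\lambda(t)f(S)$, that is, $w(Q)\le\phi_\lambda(t)f(S)$. Summing over the groups proves the lemma.
\end{proof}

Lemma~\ref{lem:stranded} uses a different instance for each $\lambda$. The next lemma shows that, on a single instance, all these charges have a bounded sum.

\begin{lemma}\label{lem:sum}
For every instance, $\sum_{\lambda\ge1}\Psi_\lambda(\I)\le3\,\OPT(\I)$.
\end{lemma}

\begin{proof}
The first terms of the $\Psi_\lambda$ sum to $D^*$. Fix a slot $t$ with $S^*(t)\ne\emptyset$. The values $M_\lambda(t)$ are powers of two, at most $q(t)$, and nonincreasing in $\lambda$.

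For a power of two $x$, consider the indices $\lambda$ with $M_\lambda(t)=x>M_{3\lambda}(t)$. If $\lambda_0$ is the smallest, all of them lie in $[\lambda_0,3\lambda_0-1]$, because $M_{3\lambda_0}(t)<x$. They contribute at most
\[
x\sum_{\lambda=\lambda_0}^{3\lambda_0-1}\frac1\lambda\le x\Big(\frac{\lambda_0}{\lambda_0}+\frac{\lambda_0}{2\lambda_0}\Big)=\frac{3x}2
\]
to $\sum_\lambda\phi_\lambda(t)$. Summing over $x\le q(t)$ gives $\sum_\lambda\phi_\lambda(t)\le3q(t)$. The second terms therefore sum to at most $3U^*$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that the costs are $p(t)f(S)$ and that $\mathcal A$ is $\gamma$-competitive at constant price for $f$. The cost $J$ of Alg.~\ref{alg:main} satisfies both of the following.
\begin{enumerate}
\item In every one-sided stationary environment,
\[
\E[J]\le(54\gamma+56)\,\E[\OPT].
\]
\item On every instance whose prices on $[1,T]$ are finite and within a factor $R$ of each other,
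\[
\E[J]\le86\gamma R\,\OPT.
\]
\end{enumerate}
The algorithm is deterministic if $\mathcal A$ is.
\end{theorem}

\begin{proof}
The guard sets cost at most $\OPT+D$ by Lemma~\ref{lem:guard}. Orders executed because $q(t)\le x$ cost at most $\hat U$. The other executed orders cost at most $D$, since their sets $Q$ are disjoint. Adding the age cost and using subadditivity,
\begin{equation}\label{eq:total}
J\le\OPT+\hat U+3D.
\end{equation}

\emph{Part 1.} If $\delta_r=0$, the order of $r$ has level $q(s_r)$ and is executed immediately, so $d_r=0$. If $\delta_r\ge1$, then $r\in B_\lambda$ for every integer $\lambda$ with $\delta_r\le\lambda\le d_r/3$. There are at least $d_r/3-\delta_r$ such integers. Hence
\begin{equation}\label{eq:delay}
D\le3\hat D+3\sum_{\lambda\ge1}w(B_\lambda).
\end{equation}
Each $\I^{2\lambda}$ has the same law as $\I$. Lemmas~\ref{lem:stranded} and~\ref{lem:sum} thus give
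\begin{align*}
\sum_\lambda\E[w(B_\lambda)]&\le\sum_\lambda\E[\Psi_\lambda(\I^{2\lambda})]\\
&=\sum_\lambda\E[\Psi_\lambda(\I)]\le3\,\E[\OPT].
\end{align*}
All terms are nonnegative, so sums and expectations may be exchanged. By Eqs.~\eqref{eq:total} and~\eqref{eq:delay} and Lemma~\ref{lem:virtual},
\begin{align*}
\E[J]&\le28\,\E[\OPT]+9\,\E[\hat U+\hat D]\\
&\le(27\gamma+28)\,\E[\OPT].
\end{align*}
Returning to the original prices doubles this ratio.

\emph{Part 2.} The rounded prices are within a factor $2R$ of each other. A packet has $d_r\le\delta_r$ if it belongs to no order, or if its order is executed when issued.

Consider any other order $(x,S,Q)$, issued in slot $v$. Then $q(v)>x=m_r(v)$, and so $s_r<v$, for every $r\in Q$. Let $t\in[v,T]$ be the last slot at whose end the order is unexecuted. Each $r\in Q$ has $d_r\le t+1-s_r\le2(t-s_r)$. The execution test failed in slot $t$, so
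\begin{align*}
\sum_{r\in Q}w_rd_r&\le2\sum_{r\in Q}w_r\min\{d_r,t-s_r\}\\
&=2Z<2q(t)f(S)\le4R\,xf(S).
\end{align*}
It follows that $D\le\hat D+4R\hat U$. Eq.~\eqref{eq:total} gives $J\le\OPT+13R(\hat U+\hat D)$. By Lemma~\ref{lem:virtual}, the ratio for the original prices is at most $2(1+39\gamma R)\le86\gamma R$.
\end{proof}

\subsection{Optimal competitive ratio}

To obtain explicit ratios, we need constant-price algorithms whose guarantees hold whenever the operation stops. Constant and logarithmic bounds are known in the usual model, in which delay costs continue until service~\cite{buchbinder,carrasco,azartouitou}. The next lemma adapts their ideas of serving ahead and doubling budgets to an unknown duration. We include it for completeness.

\begin{lemma}\label{lem:static}
There is a deterministic algorithm that is $8$-competitive at constant price for every header-plus-payload cost. For every monotone subadditive $f$, there is one that is $(24\log_2N+21)$-competitive.
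\end{lemma}

\begin{proof}
See Appendix~\ref{app:static}.
\end{proof}

\begin{corollary}\label{cor:equivalence}
For every monotone subadditive $f$,
\[
\gamma_{\rm c}(f)\le\gamma_{\rm s}(f)\le54\gamma_{\rm c}(f)+56.
\]
The same holds when both ratios are restricted to deterministic algorithms. In particular, $\gamma_{\rm s}(f)=\mathcal O(1)$ for header-plus-payload costs, and $\gamma_{\rm s}(f)=\mathcal O(1+\log N)$ for every $f$.
\end{corollary}

\begin{proof}
Every fixed instance with $p\equiv1$ satisfies case (C), which gives the first inequality. The rest follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:static}.
\end{proof}

The following converse shows that neither independence nor observation of the price can be omitted.

\begin{lemma}\label{lem:necessary}
Let $N=1$, and let prices lie in $\{1,R\}$ for an integer $R\ge2$.
\begin{enumerate}
\item There is an environment with jointly stationary prices and increments, and a fixed duration, in which every online algorithm has ratio at least $R/12$.
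\item There is a one-sided stationary environment in which every algorithm that sees no price before its first transmission has ratio at least $R/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:necessary}.
\end{proof}

By averaging, the first statement is also a worst-case lower bound for algorithms that observe prices. For one source, Alg.~\ref{alg:main} therefore has optimal order in both regimes at once, without being told which regime applies.

\begin{remark}
A schedule suggested by ML costs at least $\OPT$. In a one-sided stationary environment with a common price, Alg.~\ref{alg:main} thus has consistency and robustness at most $54\gamma+56$, as ratios of expectations, without reading any advice. For one source, even a perfect forecast can save only a constant factor, however large $R$ is.
\end{remark}

\section{General update costs}

Suppose that several devices have separate prices and separate sources, and that their costs add. Theorem~\ref{thm:main} then applies to each device, even if their channels are correlated. The situation changes when two radios can carry the same information.

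\subsection{Two radios}

\begin{lemma}\label{lem:two}
For every $N$, there is a one-sided stationary environment with
\[
C_t(S)=\min_{S_1\cup S_2=S}\{f_1(S_1)+p(t)f_2(S_2)\},
\]
where $f_1$ is a header-plus-payload cost and $f_2$ is additive, in which every online algorithm has ratio at least $\sqrt N/5$. This holds even if the algorithm knows the law.
\end{lemma}

\begin{proof}
(Sketch) The sources age on widely separated time scales. The second radio eventually serves most of them almost for free. The offline schedule sends the exceptions together over the first radio, whereas an online algorithm discovers them one at a time. Appendix~\ref{app:two} gives the complete proof.
\end{proof}

The construction uses a non-ergodic price and a duration of $2^{\Theta(N\log N)}$. It also uses the fact that no history before slot $1$ is observed. Freezing $p$ at any value gives a system with ratio $\mathcal O(\log N)$ by Lemma~\ref{lem:static}. Hence Corollary~\ref{cor:equivalence} does not extend to two radios.

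\subsection{Arbitrary subadditive costs}

The guard rule alone still gives a guarantee that is independent of the cost range and of $N$.

\begin{theorem}\label{thm:general}
Consider a one-sided stationary environment with arbitrary monotone subadditive costs and $T\le T_M$. The rule $S(t)=G(t)$, which does not use $T_M$, satisfies
\[
\E[J]\le(7+4\ln T_M)\,\E[\OPT].
\]
\end{theorem}

\begin{proof}
Let $Y_n=w(\{r:d_r\ge n\})$, so that $D=\sum_{n\ge1}Y_n$.

Among the packets with $d_r\ge1$, those with $d_r^*\ge1$ have weight at most $D^*$. Each remaining packet is delivered offline in its arrival slot $t$ but is still queued online at the end of that slot. By Lemma~\ref{lem:guard}, such packets of slot $t$ have weight at most $C_t(S^*(t))$. Thus $Y_1\le\OPT(\I)$.

Next, consider the packets with $d_r\ge2\lambda$ and the optimal schedule of $\I^\lambda$. A twin with delay at least $\lambda$ costs that schedule at least $\lambda w_r$. Any other twin is delivered in a slot $t\in[s_r+\lambda,s_r+2\lambda-1]$, by Eq.~\eqref{eq:window}. At the end of that slot, $r$ is queued online and $t-s_r\ge\lambda$. Applying Lemma~\ref{lem:guard} to each transmission of that schedule gives
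\[
\lambda Y_{2\lambda}\le\OPT(\I^\lambda).
\]
Since $Y_{2\lambda+1}\le Y_{2\lambda}$ and $\I^\lambda$ has the law of $\I$,
\[
\E[D]\le\Big(1+2\sum_{\lambda=1}^{\lfloor T_M/2\rfloor}\frac1\lambda\Big)\E[\OPT]\le(3+2\ln T_M)\E[\OPT].
\]
Lemma~\ref{lem:guard} gives $J\le\OPT+2D$, which completes the proof.
\end{proof}

The logarithm is necessary even when each source has an ON/OFF link and one unit-cost poll refreshes all sources whose links are ON.

\begin{lemma}\label{lem:log}
For every integer $k\ge1$, there is an environment with $N=2^{8k}$, $T=2^{6k}$, fixed increments, and i.i.d.\ cost functions $C_t$, in which every online algorithm has ratio at least $(\log_2T)/96$. This holds even if the algorithm knows the law.
\end{lemma}

\begin{proof}
(Sketch) The ON sets are random affine hyperplanes over $\mathbb F_2$. The offline schedule soon finds two complementary ones. With high probability, each of the first $k$ online polls only halves the remaining weight. Appendix~\ref{app:log} gives the complete proof.
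\end{proof}

With $N$ unrestricted, the optimal ratio over one-sided stationary environments of at most $T_M$ slots is therefore $\Theta(\log T_M)$.

\section{Conclusion}

When an observed common price multiplies a monotone subadditive update cost, one-sided stationarity reduces the effect of price variation and outages to a universal constant factor. The same algorithm retains a worst-case guarantee that is linear in the price range. Without a common price, the reduction fails already for two radios, and the optimal ratio over all systems is logarithmic in the duration.

We have not optimized the constants, and for small $R$ the bound of~\cite{hsu} is numerically better. Open questions include the exact ratio for one source, the optimal dependence on $N$ for general costs, and the effect of per-slot capacity constraints.

\appendices

\section{Proof of Lemma~\ref{lem:static}}\label{app:static}

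Throughout, $p\equiv1$. A \emph{waiting pair} is a pair $(r,u)$ such that $r$ is queued at the end of slot $u$. It costs $w_r$.

\subsection{Header-plus-payload costs}

Divide the packets of each source $i$ into \emph{batches}, independently of the schedule. A batch opens with the first arrival after the previous batch closed, and it collects subsequent arrivals. It closes in the first slot $t$ in which its accumulated age $\sum_rw_r(t-s_r+1)$ reaches $c_i$.

Let $Y$ be the sum of $c_i$ over the closed batches, plus the accumulated age of the batches still open at the end of slot $T$. During the life of a batch, any schedule pays either $c_i$ or the accumulated age. Thus $Y\le\OPT$.

The algorithm \emph{acts} in slot $t$ if the packets that arrived since its last action would accumulate age at least $c_0$ by the end of the slot. It also acts if an alarm rings. An action has three steps:
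\begin{enumerate}
\item Send every source with a batch that closed since the last action, including in slot $t$.
\item Sort the open batches by the slot in which they would close without further arrivals. Send also the sources of the longest prefix whose total payload cost is at most $c_0$.
\item Set the alarm to the projected closing slot of the first omitted batch. If none is omitted, cancel the alarm.
\end{enumerate}

For an action of the first kind, the offline schedule has paid at least $c_0$ since the previous action. For an alarm, the previous prefix and the first omitted batch have all closed since the previous action, because arrivals can only hasten closing. Their payload costs exceed $c_0$. Hence $c_0$ times the number of actions is at most $\OPT+Y$. Headers and prefixes cost at most $2(\OPT+Y)$, and the payloads of step 1 cost at most $Y$.

We divide the waiting pairs into three classes.
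\begin{enumerate}
\item There is no action in $[s_r,u]$. In a maximal interval without actions, these pairs cost less than $c_0$, and therefore no more than the offline schedule pays there. Their total is at most $\OPT$.
\item The batch of $r$ is open at the end of slot $u$. These pairs cost at most $Y$.
\item Neither condition holds. Then the batch has closed, and no action has occurred from its closing slot through $u$. The packet was present at the last action before the closing, and its batch was omitted from that prefix. Slot $u$ precedes the alarm, and hence the closing slot projected at that action. These pairs cost at most $c_i$ per closed batch, and at most $Y$ in total.
\end{enumerate}
The total cost is at most $3\,\OPT+5Y\le8\,\OPT$.

\subsection{Monotone subadditive costs}

First rescale costs and weights so that $\min_if(\{i\})=1$, and let $L=\lceil\log_2f([N])\rceil$. For an interval $I$, let $V(I)$ be the optimal cost for the packets arriving in $I$ when the operation stops at the end of $I$. Restricting an optimal schedule shows that $\sum_jV(I_j)\le\OPT$ for disjoint intervals $I_j\subseteq[1,T]$.

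Keep pointers $b_0,\dots,b_L$, initially $1$. In slot $t$, find the largest $\ell$ with $V([b_\ell,t])\ge2^\ell$. If there is none, idle. Otherwise, rank $\ell$ \emph{fires}:
\begin{itemize}
\item If $\ell=L$, send all sources.
\item If $\ell<L$, send a set $S$ with $f(S)\le2^{\ell+1}$ that minimizes the weight of the packets that arrived in $[b_{\ell+1},t]$ at sources outside $S$.
\end{itemize}
Then set $b_j=t+1$ for all $j\le\ell$.

The intervals $[b_\ell,t]$ of the rank-$\ell$ firings are disjoint, so there are at most $\OPT/2^\ell$ of them. The update cost is thus at most $2(L+1)\OPT$.

If $I=[b,e]$ is a maximal interval with no firing of rank at least $j$, then $b_j=b$ throughout $I$, and the test in slot $e$ gives $V(I)<2^j$. For $j=0$, the optimum on $I$ never transmits. Hence the waiting pairs with no firing in $[s_r,u]$ cost $\sum_IV(I)\le\OPT$.

Charge every other waiting pair to a firing of highest rank in $[s_r,u]$. This rank $\ell$ is less than $L$, since $r$ is still queued. Fix such a firing, in slot $t$. Let $I=[b,e]\ni t$ be the maximal interval with no firing of higher rank. Every pair charged to it satisfies $b\le s_r\le t\le u\le e$.

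Let $S'$ be the union of the sets sent by an optimum on $I$. Then $f(S')\le V(I)<2^{\ell+1}$, so $S'$ was a candidate in slot $t$. Let $W$ be the weight that arrived in $[b,t]$ outside $S'$. That optimum pays at least $W(e-t+1)$ in age cost. The algorithm leaves weight at most $W$ from $[b,t]$, so the charge is at most $W(e-t+1)<2^{\ell+1}$. All charges total at most $2L\,\OPT$, and the algorithm is $(4L+3)$-competitive.

For $N=1$, this proves the claim. For $N\ge2$, partition the sources into the groups
\[
P_g=\{i:N^g\le f(\{i\})<N^{g+1}\},
\]
and run the algorithm separately on each group. Within a group, $L\le\lceil2\log_2N\rceil$. Let $P_g$ be the highest group that meets a nonempty set $S$. By monotonicity for the top two groups and subadditivity for the others,
\[
\sum_{g'}f(S\cap P_{g'})\le2f(S)+N\cdot N^{g-1}\le3f(S).
\]
The optima of the groups therefore sum to at most $3\,\OPT$. The resulting ratio is at most $3(4\lceil2\log_2N\rceil+3)\le24\log_2N+21$.

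\section{Proof of Lemma~\ref{lem:necessary}}\label{app:necessary}

Let $f(\{1\})=1$.

\emph{Part 1.} Divide time into cycles of length $P=R+R^3$, with a uniformly random phase. Independently for each cycle, draw $K$ uniformly from $\{1,\dots,R\}$. The first $K$ slots have price $1$ and increment $R^{-2}$. The others have price $R$ and increment $0$. The two sequences are jointly stationary.

Take $T=2P$. The operation meets at most three cycles and contains a complete one. Transmitting in the last cheap operating slot of each cycle costs at most $2$ per cycle, so $\OPT\le6$.

Consider the first complete cycle. Condition on the phase, the earlier cycles, and the algorithm's random bits. Let $F$ be the set of positions $z\le R$ at which the algorithm transmits provided that $K\ge z$, and let $y=|F|$. If $K\notin F$, the last packet either waits at least $R^3$ slots or is sent at price $R$. Either outcome costs at least $R$. The expected cost is therefore at least
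\[
R\Big(1-\frac yR\Big)+\sum_{z\in F}\frac{R-z+1}R\ge R-y+\frac{y^2}{2R}\ge\frac R2.
\]
This gives the ratio $R/12$.

\emph{Part 2.} Let the price alternate between $1$ and $R$, with uniformly random parity. One packet of weight $1$ arrives in slot $1$, and $T=R$. Then $\OPT\le2$. The algorithm's first transmission slot is independent of the parity. It pays $(R+1)/2$ in expectation if it transmits, and $R$ if it never does. Its ratio is at least $R/4$.

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

Let $K=4N$. For nonempty $S$, define
\[
f_1(S)=1+\frac{|S|}{\sqrt N},\qquad f_2(S)=\sum_{i\in S}K^i.
\]
Let $t_0=0$, $t_i=K^{2i+1}$ for $i\in[N]$, and $T=t_N$. Source $i$ receives one packet, of weight $1/t_i$, in slot $1$.

There are $N$ independent clocks. With probability $N^{-1/2}$, clock $i$ is \emph{silent} forever. Otherwise it ticks every $K^{2i}$ slots, with a uniformly random phase. Set $p(t)=K^{-j-1}$, where $j$ is the largest index of a clock that ticks in slot $t$, and $j=0$ if none does. The price is stationary, so case (C) holds.

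\emph{Offline cost.} In slot $1$, send all sources with silent clocks over the first radio. This costs at most $2$ in expectation. Send each other source over the second radio at the first tick of its clock. Its age cost and its update cost are each at most $1/K$. Thus $\E[\OPT]\le2+2N/K=5/2$.

\emph{Online cost.} Split each transmission optimally between the radios. Attribute to source $i$ its age cost, its payload costs on both radios, and the headers paid in $[t_{i-1}+1,t_i]$. No cost is attributed twice.

For $0\le i\le N$, let $\Omega_i$ be the event that no clock $j>i$ ticks in $[1,t_i]$. Then
\[
\Pr[\Omega_i]\ge1-\sum_{j>i}K^{2i+1-2j}\ge1-\frac2K\ge\frac12.
\]
Let $E_i$ be the event that the algorithm would deliver source $i$ by slot $t_{i-1}$ if clocks $i,\dots,N$ were silenced. It depends only on clocks $1,\dots,i-1$ and on the algorithm's random bits. On $\Omega_{i-1}$, this hypothetical execution agrees with the actual one through slot $t_{i-1}$. In a slot in which no clock $j\ge i$ ticks, sending source $i$ over the second radio costs at least $1$.

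Consider two disjoint events.
\begin{enumerate}
\item Both $E_i$ and $\Omega_{i-1}$ hold. This has probability at least $\Pr[E_i]/2$, and source $i$ pays a payload cost of at least $N^{-1/2}$.
\item The event $E_i$ fails, clock $i$ is silent, and $\Omega_i$ holds. This has probability at least $(1-\Pr[E_i])N^{-1/2}/2$. It implies $\Omega_{i-1}$, so source $i$ is undelivered after slot $t_{i-1}$. By slot $t_i$, it pays a header, a second-radio cost of at least $1$, or an age cost of $1$.
\end{enumerate}
The expected cost attributed to each source is at least $N^{-1/2}/2$. Hence $\E[J]\ge\sqrt N/2$, and the ratio is at least $\sqrt N/5$.

\section{Proof of Lemma~\ref{lem:log}}\label{app:log}

Identify the sources with the vectors of $\mathbb F_2^{8k}$, and let $n=\sqrt N=2^{4k}$. Each source receives one packet, of weight $1/(nN)$, in slot $1$. In each slot, independently draw a uniform pair $(\xi_t,b_t)\in\mathbb F_2^{8k}\times\mathbb F_2$, and let
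\[
O_t=\{y:\langle\xi_t,y\rangle=b_t\}.
\]
A nonempty set $S$ costs $1$ if $S\subseteq O_t$, and $\infty$ otherwise. These cost functions are monotone, subadditive, and i.i.d.

\emph{Offline cost.} Call two slots \emph{complementary} if they have the same $\xi$ and different $b$. Their ON sets cover all sources. In a block of $2n$ slots, let $X$ count the complementary pairs with one slot in each half. The $n^2$ indicators are pairwise independent, each with mean $1/(2N)$. Thus $\E[X]=1/2$ and $\E[X^2]\le3/4$, which gives
\[
\Pr[X>0]\ge\frac{\E[X]^2}{\E[X^2]}\ge\frac13.
\]
Let $\tau$ be the first slot that completes a complementary pair among the positive slots. Disjoint blocks are independent, so $\E[\tau]\le6n$. Use this pair if $\tau\le T$, and idle otherwise. The total weight is $1/n$, so the cost is at most $2+\tau/n$. Hence $\E[\OPT]\le8$.

\emph{Online cost.} We may assume that the algorithm never pays an infinite cost. Call a slot $t\le T$ \emph{lucky} if fewer than $k$ transmissions precede it and $\xi_t$ lies in the span of their vectors. Since $\xi_t$ is independent of the past, a lucky slot occurs with probability at most $T2^{k-1}/N=2^{-k-1}\le1/2$.

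Suppose that no slot is lucky. If the algorithm transmits at least $k$ times, it pays at least $k$. Otherwise it transmits $j<k$ times, in slots with linearly independent vectors. A fraction $2^{-j}$ of the sources lies outside all the corresponding ON sets and is never refreshed. The age cost is then at least $2^{-k}T/n=2^k\ge k$.

Therefore $\E[J]\ge k/2$, and the ratio is at least $k/16=(\log_2T)/96$.

\end{document}
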